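# Minimizers of Riesz Mollified Interaction Energies Collapse onto Θ(ε⁻²) Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mollified interaction energy descent samples from a density $p$ by minimizing an energy built from a mollifier of bandwidth $\epsilon$. The minimizers are known to converge weakly to the target as $\epsilon\to0$. We determine their fine structure for the $s$-Riesz mollifiers, which the method uses by default. Let the domain be a ball or a spherical shell in $\mathbf R^n$, let $n<s<n+3$, and let $p$ be positive, radial and real-analytic. We show that the minimizer is carried by finitely many spheres, whose typical spacing at distance $d$ from the boundary is asymptotically $\epsilon^2/d$. This law does not depend on $p$, $s$ or $n$. It gives $(\frac12+o(1))\epsilon^{-2}$ spheres on the unit ball and $(1+o(1))\epsilon^{-2}$ atoms on $[-1,1]$. Consequently, weak convergence cannot be improved to convergence in total variation, and every reweighting of the minimizer has Wasserstein error at least of order $\epsilon^2\log(1/\epsilon)$.

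## 1 Introduction

Li et al. (2023) turn sampling on a constrained domain $X$ into the minimization of a *mollified interaction energy* (MIE). For compact $X$, they prove that the MIE has a unique minimizer $\mu_\epsilon^*$ and that $\mu_\epsilon^*$ converges weakly to the target as $\epsilon\to0$. Optimal $N$-particle configurations converge to $\mu_\epsilon^*$ as $N\to\infty$. Thus $\mu^*_\epsilon$ is what the method would deliver with unlimited particles and exact optimization.

Since the MIE approximates the $\chi^2$ divergence, one might hope that $\mu_\epsilon^*$ converges in a stronger sense. An experiment in Appendix D.2 of their paper points to an obstacle. With a wide Gaussian mollifier, the particles collapse into clusters. Li et al. attribute this to the large bandwidth, and their main experiments use Riesz mollifiers with $s=n+10^{-4}$ and a very small $\epsilon$.

We show that Riesz minimizers collapse at every small bandwidth, and we find the exact scale of the collapse. On balls and shells, $\mu_\epsilon^*$ lives on finitely many spheres, and the number of spheres per unit radius is asymptotically $\epsilon^{-2}$ times the distance to the boundary (Theorem 3.1). To leading order, the target has no influence on the density of the spheres. The boundary determines it, even far inside the domain. This limits both the mode of convergence and what reweighting can achieve (Corollary 3.2). In one case we also obtain a formula for the number of atoms that holds for every $\epsilon$ (Proposition 3.3).

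Support sizes for Gaussian kernels are usually studied through total positivity or the heat equation. Neither is available for Riesz mollifiers. We instead continue the potential to the edge of its strip of analyticity, where each sphere produces a singularity, and apply the argument principle there.

## 2 Related Works

**Discreteness of minimizers.** The use of analyticity to prove that an optimal measure has finite support goes back at least to Smith (1971), and we use it in the same way. Minimal-energy measures for covariance kernels on an interval are studied by Adler et al. (2014) and Chakrabarty & Samorodnitsky (2018). Carrillo et al. (2017) and Bilyk et al. (2021) prove discreteness for other interaction energies. We know of no earlier estimate of the growth of the support for the kernels $(\|x\|^2+\epsilon^2)^{-s/2}$, even for a uniform target on an interval.

**Counting laws.** The closest results concern the optimal input of the Gaussian channel with amplitude constraint $A$. Dytso et al. (2020) bound its support size by counting zeros, and Abbott & Machta (2019) predict the order $A^{4/3}$ from a slowly varying lattice. Firdaus et al. (2026) prove a lower bound of this order. Fan et al. (2026) obtain the exact counting law and the limiting density of the atoms, and arXiv:2612.10235 studies the same problem through heat flow. As in Fan et al., a quadrature estimate controls our local spacing, and the optimality conditions constrain the slope of the density of atoms. Their kernel is entire. Our exponent $2$ comes from the complex singularities of the Riesz kernel.

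**Hypersingular Riesz energies.** Borodachov et al. (2019) treat $\epsilon=0$ and $N\to\infty$, where optimal configurations have an absolutely continuous limit. Our result concerns the other order of limits, which is the one analyzed by Li et al.

## 3 Support of the minimizer

**Notation.** We write $\mathcal H_{n-1}$ for surface measure and $W_1$ for the Wasserstein-1 distance. The $s$-Riesz mollifier is $\phi_\epsilon(x)=(\|x\|^2+\epsilon^2)^{-s/2}/Z_\epsilon$, normalized to have integral one. For a probability density $p$ on $X$, let $\mu^*=p\,dx$ and
$$\mathcal E_\epsilon(\mu)=\iint\frac{\phi_\epsilon(x-y)}{\sqrt{p(x)p(y)}}\,d\mu(x)\,d\mu(y).$$
This energy has a unique minimizer $\mu_\epsilon^*$ among probability measures on $X$ (Li et al., 2023, Proposition 3.5).

**Setup.** Fix $n<s<n+3$. For $n\ge2$, let $X=\{a\le\|x\|\le b\}$ with $0\le a<b$, and let $p$ be radial. We call $X$ a *ball* if $a=0$ and a *shell* otherwise. For $n=1$, let $X=[a,b]$, translated so that $a>0$. We treat this interval as a shell, read "sphere of radius $t$" as the point $t$, and impose no symmetry on $p$.

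In all cases $p$ is positive and real-analytic in a neighborhood of $X$. Let $d(t)$ be the distance from the sphere of radius $t$ to $\partial X$. Thus $d(t)=b-t$ for a ball and $d(t)=\min(t-a,b-t)$ for a shell.

### 3.1 The counting law

**Theorem 3.1.** *For all sufficiently small $\epsilon$, the support of $\mu_\epsilon^*$ is a finite union of spheres, with radii $t_1<\dots<t_{K_\epsilon}$. As $\epsilon\to0$, the following hold.*

*(a) Suppose $t=t(\epsilon)\in[a,b]$ stays away from $0$ and $d(t)/\epsilon\to\infty$. Then $[t,t+\epsilon]$ contains $(1+o(1))\,d(t)/\epsilon$ radii, and the largest gap between consecutive ones is $(1+o(1))\,\epsilon^2/d(t)$.*

*(b) The measures $\epsilon^2\sum_j\delta_{t_j}$ converge weakly to $d(t)\,dt$ on $[a,b]$. In particular,*
$$K_\epsilon\sim\frac{b^2}{2\epsilon^2}\ \text{ for a ball},\qquad K_\epsilon\sim\frac{(b-a)^2}{4\epsilon^2}\ \text{ for a shell or an interval}.$$

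The proof occupies Appendices A.1–A.6. It uses $p$ only through a positive lower bound on $X$ and a bound for the holomorphic extension of $\sqrt p$ to a fixed complex neighborhood of $X$. The theorem therefore also holds for $\epsilon$-dependent targets that satisfy these bounds uniformly. In particular, such a correction of the target does not remove the collapse.

### 3.2 Limits on convergence and reweighting

**Corollary 3.2.** *For small $\epsilon$, the measures $\mu_\epsilon^*$ and $\mu^*$ are mutually singular. Their total variation distance is therefore $1$, and $\chi^2(\mu^*_\epsilon\,\|\,\mu^*)=\infty$. Moreover, every probability measure $\mu$ carried by $\operatorname{supp}\mu_\epsilon^*$ satisfies*
$$W_1(\mu,\mu^*)\ge\Big(\frac14\int_{\partial X}p\,d\mathcal H_{n-1}-o(1)\Big)\,\epsilon^2\log\frac1\epsilon .$$

This lower bound comes from the support alone. The error of $\mu_\epsilon^*$ itself may be larger.

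### 3.3 An exact count

For $n=1$ and $s=2$ the potential is a rational function. This gives an independent check of the constant in Theorem 3.1.

**Proposition 3.3.** *Let $n=1$, $s=2$, $X=[-1,1]$ and $p=1/2$. For every $\epsilon>0$,*
$$0\le K_\epsilon-\frac1{\epsilon^2}-\frac{2}{\pi\epsilon\,\mathcal E_\epsilon(\mu_\epsilon^*)}\le1 .$$

Since $\mathcal E_\epsilon(\mu_\epsilon^*)\to1$ (Li et al., 2023, Theorem 3.6), it follows that $K_\epsilon=\epsilon^{-2}+(2/\pi+o(1))\epsilon^{-1}$. Corollary 3.2 and Proposition 3.3 are proved in Appendix A.7.

## 4 Outline of the proof

Rescale so that the bandwidth is $1$. Optimality gives a function $F$ of the radius that is nonnegative on the domain and vanishes at each radius $\rho_j$ of the support. It is holomorphic for $|\operatorname{Im}z|<1$ and singular at the points $\rho_j\pm i$. We study
$$\Lambda(x)=-\int_0^1\log|F(x+iy)|\,dy .$$

1. Between singularities, $\operatorname{Im}F(x+i)$ is increasing. The argument principle then gives an exact equation $\Lambda'=\pi m-\vartheta$, where $m$ is a nonincreasing odd integer and $|\vartheta|<\pi$.
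2. Where $\Lambda$ is large, the minimizer has a local spectral gap up to frequency $2\Lambda$. Together with Jensen's formula, this forces the radii to be nearly a lattice of spacing $\pi/\Lambda$.
3. On a lattice, $\vartheta$ has mean zero. Hence $\Lambda$ grows at rate $\pi$ away from the boundary, and the spacing is the reciprocal of the distance to the boundary.
4. For a ball, positive definiteness of the kernel shows that this growth continues to the center.

## 5 Conclusion

Riesz MIE minimizers on balls and shells resolve the target down to the scale $\epsilon^2/\operatorname{dist}(x,\partial X)$ and no further. The result holds in every dimension and includes the default exponent of Li et al.

Three restrictions remain. We need an analytic target, and radial symmetry when $n\ge2$. The condition $s<n+3$ enters through Lemma A.2, and we do not know whether it is necessary. Finally, the theorem describes the limit $N\to\infty$ at fixed $\epsilon$. It does not predict visible collapse for a few thousand particles at $\epsilon=10^{-8}$.

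## A Detailed Analysis

Constants $c,C>0$ may change from line to line and do not depend on $\epsilon$, which is assumed small. Vectors are bold, and complex powers are principal.

### A.1 Preliminaries on the potential

Put
$$L=1/\epsilon,\qquad \alpha=\frac{s-n+1}2\in(\tfrac12,2),\qquad \phi(\mathbf x)=(1+\mathbf x\cdot\mathbf x)^{-s/2},\qquad r(\mathbf x)=\sqrt{p(\epsilon\mathbf x)}.$$
Differentiating $\mathcal E_\epsilon((1-t)\mu_\epsilon^*+t\delta_{\mathbf x})$ at $t=0$ shows that the weighted potential of $\mu_\epsilon^*$ is at least $\mathcal E_\epsilon(\mu^*_\epsilon)$ on $X$, with equality on the support. Hence a constant multiple $\nu$ of the dilation of $p^{-1/2}\mu_\epsilon^*$ satisfies, with $U=\phi*\nu$,
$$F:=U-r\ge0\ \text{ on }LX,\qquad F=0\ \text{ on }\operatorname{supp}\nu.\tag{1}$$
As $U\le C$ on the support, every unit ball has $\nu$-mass at most $C$. Thus, for $R\ge1$,
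$$\int_{\|\mathbf x'-\mathbf x\|\ge R}\|\mathbf x'-\mathbf x\|^{-s}\,d\nu(\mathbf x')\le CR^{n-s}.\tag{2}$$

For $\mathbf z=\mathbf x+i\mathbf y$ we have $\operatorname{Re}(1+\mathbf z\cdot\mathbf z)=1+\|\mathbf x\|^2-\|\mathbf y\|^2$. So $|\phi(\mathbf z)|\le\|\mathbf x\|^{-s}$ when $\|\mathbf y\|\le1$. Also $U$ is holomorphic on the tube $\|\mathbf y\|<1$, with
$$|U(\mathbf x+i\mathbf y)|\le C(1-\|\mathbf y\|)^{-s/2}.\tag{3}$$
The function $r$ is holomorphic within distance $cL$ of $LX$, and its derivatives of order $q$ are $O(\epsilon^q)$ there.

Fix $R\ge4$ so that the right side of (2) is at most $\frac14\min_X\sqrt p$. Then every ball of radius $R$ centered in $LX$ has mass at least $c$, and
$$\operatorname{Re}F(\mathbf x+i\mathbf y)\le-c,\quad |F(\mathbf x+i\mathbf y)|\le C\qquad\text{if }\operatorname{dist}(\mathbf x,LX)=R,\ \|\mathbf y\|\le1.\tag{4}$$

For scalar $z$, write $F(z)=F(z\mathbf e_1)$. When $n\ge2$, uniqueness makes $\nu$ radial. For $\|\mathbf x\|>1$ we then have $F(\mathbf z)=F(z)$ with $z=\sqrt{\mathbf z\cdot\mathbf z}$. The relations $\operatorname{Re}z^2=\|\mathbf x\|^2-\|\mathbf y\|^2$ and $|z|^2\le\|\mathbf x\|^2+\|\mathbf y\|^2$ give
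$$|\operatorname{Im}z|\le\|\mathbf y\|,\qquad\big|\operatorname{Re}z-\|\mathbf x\|\big|\le1.\tag{5}$$

By (4), $F(z)$ is not identically zero, so it has finitely many zeros in $[aL,bL]$. This proves the finiteness claim of Theorem 3.1. Apart from a possible atom at the origin, $\nu$ is the sum of the surface measures on the spheres of radii $\rho_j=Lt_j$, with densities $w_j>0$. By (1), each $\rho_j\in(aL,bL)$ is a zero of $F$ of order at least two. The lower bound on the mass gives
$$\sum_{|\rho_j-x|\le R}w_j\ge c\qquad\text{for }x\in[aL,bL],\ x>R.\tag{6}$$

Let $\Phi(z,t)$ be the $\phi$-potential at $z\mathbf e_1$ of surface measure on the sphere of radius $t$.

**Lemma A.1.** *Let $z=x+iy$ with $|y|\le1$, and suppose $A:=(z-t)^2+1\ne0$. There is $c_0>0$ such that the following hold.*

*(a) For fixed $M$, as $t\to\infty$, we have $\partial_z\Phi=c_0\,\partial_z(A^{-\alpha})+o(|A|^{-\alpha-1})$ uniformly in $|x-t|\le M$.*

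*(b) For fixed $t\ge2$, the product $A^\alpha\Phi$ has a finite nonzero limit as $z\to t+i$.*

*Proof.* For $n=1$ we have $\Phi=A^{-\alpha}$. For $n\ge2$, parametrize the sphere by the distance $v$ to $t\mathbf e_1$:
$$\Phi=|S^{n-2}|\int_0^{2t}\Big(A+\frac zt v^2\Big)^{-s/2}v^{n-2}\Big(1-\frac{v^2}{4t^2}\Big)^{(n-3)/2}dv .$$
In both limits $t^2/|A|\to\infty$. Moreover $|A+zv^2/t|\ge c(|A|+v^2)$, because $\operatorname{Re}A\ge0$, $|\arg z|\le\pi/4$ and $|z|\asymp t$.

The range $v>t$ contributes $O(t^{-2\alpha})=o(|A|^{-\alpha})$. On the rest, rescale $v$ by $|A|^{1/2}$ and use dominated convergence. This gives
$$\Phi=(c_0+o(1))(t/z)^{(n-1)/2}A^{-\alpha},$$
where $c_0$ is defined by $|S^{n-2}|\int_0^\infty(A+v^2)^{-s/2}v^{n-2}dv=c_0A^{-\alpha}$. Part (b) follows.

Differentiation in $z$ replaces the first factor of the integrand by $-\frac s2(2(z-t)+v^2/t)(A+zv^2/t)^{-s/2-1}$. The term with $2(z-t)$ is treated as above and gives the main term of (a). The term with $v^2/t$ contributes $O(t^{-1}|A|^{-\alpha})$. ∎

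**Lemma A.2.** *There is a constant $R_1$ with the following property. On $I:=[\max(aL-R,R_1),\,bL+R]$ we have $\operatorname{Im}F'(x+i)\ge c$ whenever $x$ is not one of the $\rho_j$. Moreover, $\operatorname{Im}F(x+i)$ tends to $+\infty$ as $x\uparrow\rho_j$ and to $-\infty$ as $x\downarrow\rho_j$.*

*Proof.* The function $g(t)=\operatorname{Im}(t^2+2it)^{-\alpha}$ is odd. For $t=2\cot\gamma$ with $0<\gamma<\pi/2$,
$$-g(t)=\Big(\frac{\sin^2\gamma}{4\cos\gamma}\Big)^{\alpha}\sin\alpha\gamma .$$
The logarithmic derivative of the right side in $\gamma$ is $\alpha(2\cot\gamma+\tan\gamma+\cot\alpha\gamma)$. It is positive, since $\alpha<2$ gives $\cot\alpha\gamma\ge\cot2\gamma\ge-\frac12\tan\gamma$. So $g'>0$ away from $0$.

As $t\to0$, we have $g'(t)\sim\alpha2^{-\alpha}\sin(\pi\alpha/2)|t|^{-\alpha-1}$. Hence $g'(t)\ge c_M|t^2+2it|^{-\alpha-1}$ for $0<|t|\le M$. For $x$ large in terms of $M$, Lemma A.1(a) and (2) now give
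$$\operatorname{Im}F'(x+i)\ge\frac{c_0}2\sum_{|\rho_j-x|\le M}w_j\,g'(x-\rho_j)-CM^{n-s}-C\epsilon .$$
By (6), the sum has a positive lower bound independent of $M\ge2R$. Choose $M$ large, and then $R_1$ large. The last assertion holds because $g'$ is not integrable on either side of $0$. ∎

### A.2 An exact differential equation

Let $u=\log|F|$, which is subharmonic and even in $y$. For $x\in I$ define
$$\Lambda(x)=-\int_0^1u(x+iy)\,dy,\qquad\vartheta(x)=\operatorname{Arg}\big(-F(x+i)\big).$$
By Lemma A.2, $\vartheta$ is defined and lies in $(-\pi,\pi)$ outside a finite set. By (3),
$$u(x+iy)\le C+C\log\frac1{1-|y|},\qquad\text{and so}\qquad\int_0^1|u(x+iy)|\,dy\le\Lambda(x)+C.\tag{7}$$
Put $J=I\cap(aL,bL)$. The next proof starts from the differential form of Littlewood's lemma on zeros in a rectangle.

**Proposition A.3.** *The function $\Lambda$ is continuous. Outside a finite subset of $I$,*
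$$\Lambda'=\pi m-\vartheta,\tag{8}$$
*where $m$ is an integer-valued step function. On $J$, the function $m$ is odd-valued and nonincreasing, and $m\ge-1$. For a shell, also $m\le1$ on $J$.*

*Proof.* By Lemma A.1(b), $F(z)\sim c_j\,(i(z-\rho_j-i))^{-\alpha}$ near $\rho_j+i$, with $c_j\ne0$. At every other point of the closed rectangle $I\times[0,1]$, the function $F$ is holomorphic. So $F$ has finitely many zeros in the rectangle. All singularities of $u$ are logarithmic, and $\Lambda$ is continuous.

Let $\Theta(x)$ be the change of $\arg F$ along the segment from $x$ to $x+i$. The Cauchy–Riemann equations give $\Lambda'=-\Theta$. Thus (8) holds with $m=(\vartheta-\Theta)/\pi$. This number is an odd integer where $F(x)>0$ and an even integer where $F(x)<0$.

We compute the jumps as $x$ increases.

- A zero of order $q$ raises $\Theta$ by $2\pi q$ if it lies in the open strip $0<y<1$, and by $\pi q$ if it lies on an edge.
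- The singularity at $\rho_j+i$ changes $\Theta$ by $-\pi\alpha$.
- At $\rho_j$, Lemma A.2 gives $\vartheta(\rho_j-)\in[-\pi,0]$ and $\vartheta(\rho_j+)\in[0,\pi]$. The jump of $\vartheta$ is congruent to $-\pi\alpha$ modulo $2\pi$, so it equals $2\pi-\pi\alpha$.
- Elsewhere, $\vartheta$ can jump only where $\operatorname{Im}F(x+i)$ passes from negative to positive. Such a jump is nonpositive.

Hence $m$ can increase only at a radius $\rho_j$, and there by at most $2-q$, where $q$ is the order of $\rho_j$ as a zero of $F$. So $m$ is nonincreasing, except for possible increases by $1$ at $aL$ and $bL$. By (4), $m=0$ near $bL+R$, and for a shell also near $aL-R$. The bounds on $m$ follow. ∎

Let $D(x)$ be the distance from $x$ to $\{bL\}$ for a ball, and to $\{aL,bL\}$ for a shell. The proof shows that $m\ge-1$ to the right of $aL$ and, for a shell, that $m\le1$ to the left of $bL$. Integrating (8) from the points covered by (4), and using (7), we get
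$$-C\le\Lambda(x)\le C+2\pi D(x)\qquad(x\in I).\tag{9}$$

**Lemma A.4.** *For $0\le\chi\in C_c^2(I)$ and $\frac12\le h<1$,*
$$\pi h^2\sum_{\rho_j\in J}\chi(\rho_j)\le\int(\chi+|\chi''|)(\Lambda+C)\,dx+C\log\frac1{1-h}\int\chi\,dx .$$
*In particular, if $[x-2,x+2]\subset I$, then $[x,x+1]$ contains at most $C(1+\max_{[x-2,x+2]}|\Lambda|)$ radii.*

*Proof.* Apply Green's identity to $u$ and $\chi(x)(h^2-y^2)$ on $|y|<h$. Each $\rho_j\in J$ contributes mass at least $4\pi$ to $\Delta u$, so
$$4\pi h^2\sum_{\rho_j\in J}\chi(\rho_j)\le\iint_{|y|<h}u\,\big(\chi''(x)(h^2-y^2)-2\chi(x)\big)\,dx\,dy+4h\int\chi(x)\,u(x+ih)\,dx .$$
Now use (7). For the last assertion, take $h=\frac12$. ∎

### A.3 Local deconvolution

We use the convention $\hat f(\boldsymbol\xi)=\int e^{-i\boldsymbol\xi\cdot\mathbf x}f\,d\mathbf x$. The transform $\hat\phi$ is continuous and positive. It is a constant multiple of $\|\boldsymbol\xi\|^{(s-n)/2}\mathsf K_{(s-n)/2}(\|\boldsymbol\xi\|)$, where $\mathsf K$ is the modified Bessel function. By the standard asymptotics of $\mathsf K$, the function $1/\hat\phi$ and each of its derivatives are $O(\|\boldsymbol\xi\|e^{\|\boldsymbol\xi\|})$ on $\|\boldsymbol\xi\|\ge\frac14$.

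Fix a smooth $\beta$ with compact support in the open unit ball. Let $T_k$ be the Fourier multiplier with symbol $\beta(\boldsymbol\xi/k)/\hat\phi(\boldsymbol\xi)$. Its kernel is integrable by Wiener's lemma.

**Lemma A.5.** *Fix $C_0$ and let $2\le k\le C_0L$. Let $V$ be holomorphic on the tube, with $|V(\mathbf x+i\mathbf y)|\le C_0(1-\|\mathbf y\|)^{-s/2}$. Then $\|T_kV\|_\infty\le k^C$.*

*Suppose in addition that $\mathbf x_1\in LX$ and*
$$|V-r|(\mathbf x+i\mathbf y)\le k^{C_0}\exp\big(-(k-C_0\sqrt k)\min(\tfrac12,1-\|\mathbf y\|)\big)$$
*for $\|\mathbf x-\mathbf x_1\|\le\sqrt k$ and $\|\mathbf y\|\le1-1/k$. Then, uniformly as $k\to\infty$,*
$$T_kV(\mathbf x_1)=\beta(0)\,r(\mathbf x_1)/\hat\phi(0)+o(1).$$

*Proof.* Split the symbol using a smooth partition of unity $\sum_{\mathbf l\in\mathbf Z^n}\eta(\boldsymbol\xi-\mathbf l)=1$, with $\eta$ supported in $[-\frac34,\frac34]^n$. There are $O(k^n)$ nonzero pieces. For large $k$ they all have $\|\mathbf l\|\le(1-\delta)k$, where $\delta>0$ depends only on $\beta$.

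The kernel of the piece $\mathbf l=0$ converges in $L^1$ as $k\to\infty$, and its integral is $\beta(0)/\hat\phi(0)$. Under the additional hypothesis, $V(\mathbf x_1+\cdot)-r(\mathbf x_1)$ is bounded on $\mathbf R^n$ and tends to zero locally uniformly. So this piece gives the main term.

For $\mathbf l\neq0$, put $\boldsymbol\omega=\mathbf l/\|\mathbf l\|$ and let $0<\tau<1$. Shifting the contour writes the piece as $\kappa_{\mathbf l}*V(\cdot-i(1-\tau)\boldsymbol\omega)$, where
$$\hat\kappa_{\mathbf l}(\boldsymbol\xi)=\beta(\boldsymbol\xi/k)\,\eta(\boldsymbol\xi-\mathbf l)\,e^{-(1-\tau)\boldsymbol\omega\cdot\boldsymbol\xi}/\hat\phi(\boldsymbol\xi).$$
All moments of $\kappa_{\mathbf l}$ vanish, and $|\kappa_{\mathbf l}(\mathbf x)|\le C_Mk\,e^{\tau\|\mathbf l\|}(1+\|\mathbf x\|)^{-M}$ for every $M$. The choice $\tau=1/k$ proves the first claim.

For the second claim, take $\tau=B(\log k)/k$. Subtract from $V$ the Taylor polynomial of $r$ at $\mathbf x_1$ of degree $q$, which does not change the convolution. There are three contributions.

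- On $\|\mathbf x-\mathbf x_1\|\le\sqrt k$, the difference $V-r$ contributes $O(k^{C_0+1-\delta B+o(1)})$.
- On the same set, the Taylor remainder is $O((\epsilon\sqrt k)^q)=O(k^{-q/2})$ and contributes $O(k^{1+B-q/2})$.
- Outside this set, the integrand has polynomial growth, so the decay of $\kappa_{\mathbf l}$ makes its contribution smaller than any power of $k$.

Choose $B$ and then $q$ large. Each piece is then $O(k^{-n-1})$. ∎

### A.4 The support is locally a lattice

Call $x_0$ *admissible* if $k:=2\Lambda(x_0)\ge2$, the interval $[x_0-4\sqrt k,x_0+4\sqrt k]$ lies in $J$, and $|m|=1$ on it. On that interval, (8) gives $|\Lambda(x)-k/2|\le2\pi|x-x_0|$. Note also that $k\le CL$ by (9), and that $x_0\ge4\sqrt k$. Write $\ell_j=\rho_{j+1}-\rho_j$.

**Proposition A.6.** *As $k\to\infty$, uniformly over $\epsilon$ and admissible $x_0$, the following hold.*

*(a) The interval $[x_0,x_0+1]$ contains $(1+o(1))k/2\pi$ radii, and every gap meeting it has length at most $(2\pi+o(1))/k$.*

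*(b) $\int_{x_0}^{x_0+1}\vartheta\,dx=o(1)$.*

*(c) $F(x_0)\le e^{-k+o(k)}$.*

*Proof.* **Step 1: decay of $F$.** On the strip $|y|\le\frac12$, define
$$H(x+iy)=\frac1{2\pi}\log\frac{\cosh\pi x}{|\sinh\pi(x+iy)|}=-\frac1{4\pi}\log\Big(1-\frac{\cos^2\pi y}{\cosh^2\pi x}\Big)\ge0 .$$
This function vanishes with its gradient on both edges and decays exponentially in $x$. It satisfies $\Delta H=\frac\pi2\operatorname{sech}^2\pi x-\delta_0$.

Let $\chi(x)$ be a cutoff equal to $1$ on $|x|\le\sqrt k-1$ and to $0$ on $|x|\ge\sqrt k$. For $|x_1-x_0|\le3\sqrt k$, test the subharmonic function $u(x_1+\frac i2+\cdot)$ against $\chi H$. To justify this at the edges, first shrink the test function by a dilation and then pass to the limit using (7). The terms involving derivatives of $\chi$ are $o(1)$ by (7). Since $\frac\pi2\operatorname{sech}^2\pi x$ has integral one,
$$u(x_1+\tfrac i2)\le-\int\chi(x)\,\tfrac\pi2\operatorname{sech}^2(\pi x)\,\Lambda(x_1+x)\,dx+o(1)\le-\frac{k'}2,\qquad k':=k-C\sqrt k .$$

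Now let $|x_1-x_0|\le2\sqrt k$, and consider
$$u(z)+k'\min(\tfrac12,1-|y|)-\operatorname{Re}(z-x_1)^2\qquad\text{for }|x-x_1|\le\sqrt k.$$
This function is subharmonic on each of the two rectangles $|y|\le\frac12$ and $\frac12\le y\le1-1/k$. On their boundaries it is at most $C\log k$, by the preceding bound and (7). The maximum principle gives
$$u(x_1+iy)\le C\log k-k'\min(\tfrac12,1-|y|)\qquad(|y|\le1-1/k).\tag{10}$$

**Step 2: a limiting quadrature rule.** By (5) and (10), Lemma A.5 applies to $V=U$ whenever $\|\mathbf x_1-x_0\mathbf e_1\|\le\sqrt k/2$. Hence, for every Schwartz function $f$ whose spectrum is a compact subset of the open unit ball,
$$k^n\int f(k(\mathbf x-\mathbf x_1))\,d\nu(\mathbf x)=\frac{r(\mathbf x_1)}{\hat\phi(0)}\int f+o(1).\tag{11}$$
Taking $f\ge0$ positive on the ball of radius $2$ gives
$$\sum_{|\rho_j-x|\le1/k}k\,w_j\le C\qquad(|x-x_0|\le\sqrt k/2).\tag{12}$$

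Consider any sequence with $k\to\infty$ and $|x_1-x_0|\le\sqrt k/4$. Along a subsequence, $r(x_1\mathbf e_1)/\hat\phi(0)\to\lambda>0$, and $\sum_jkw_j\delta_{k(\rho_j-x_1)}$ converges vaguely to a measure $\sigma$ whose mass on unit intervals is uniformly bounded.

The rescaled spheres flatten, so the rescaled measures in (11) converge vaguely to the product of $\sigma$ with Lebesgue measure on $\mathbf R^{n-1}$. They give mass at most $C(1+\|\mathbf x\|)^n$ to the unit ball at $\mathbf x$, so the convergence also holds against Schwartz functions. Testing with tensor products yields
$$\int f\,d\sigma=\lambda\int f\,dt\tag{13}$$
for Schwartz $f$ on $\mathbf R$ with compact spectrum in $(-1,1)$.

The identity extends to continuous $f=O((1+t^2)^{-1})$ with spectrum in $[-1,1]$. To see this, apply it to $f((1-2\delta)t)\varphi(\delta t)$ and let $\delta\to0$. Here $\varphi$ is a Schwartz function with spectrum in $[-1,1]$ and $\varphi(0)=1$.

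**Step 3: spacing.** We use a classical extremal function. The function $f(t)=\cos^2(t/2)/(\pi^2-t^2)$ has spectrum in $[-1,1]$ and is nonpositive for $|t|\ge\pi$. Its zero set is $\pi+2\pi\mathbf Z$, so $\int f=0$ by Poisson summation.

Suppose $\sigma$ vanishes on $(-\tau,\tau)$ for some $\tau>\pi$. Applying (13) to small translates of $f$ shows that $\sigma$ is carried by $t_0+\pi+2\pi\mathbf Z$ for every small $t_0$. Then $\sigma=0$, which contradicts $\lambda>0$. Therefore
$$\ell_j\le(2\pi+o(1))/k\quad\text{for all gaps meeting }[x_0-\sqrt k/5,\ x_0+\sqrt k/5].\tag{14}$$

Fix $M\ge2$. Take a cutoff $\chi\ge0$ equal to $1$ on $|x-x_0|\le M$ and supported in $|x-x_0|\le 2M$, with $\int|\chi''|\le C/M$. Lemma A.4 with $h=1-1/k$ gives
$$\frac{2\pi}k\sum_j\chi(\rho_j)\le\int\chi+\frac CM+o(1)=\sum_j\chi(\rho_j)\,\ell_j+\frac CM+o(1).$$
By (14), the negative part of $2\pi/k-\ell_j$ is $o(1/k)$. Since $M$ is arbitrary,
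$$\sum_{|\rho_j-x_0|\le2}|k\ell_j-2\pi|=o(k).\tag{15}$$
Together, (14) and (15) prove (a).

**Step 4: the mean phase.** By (15), there is $M_k\to\infty$ such that all but $o(k)$ of the radii $\rho_j\in[x_0,x_0+1]$ satisfy $\sum_{|l|\le M_k}|k\ell_{j+l}-2\pi|\le1/M_k$. By (14), it suffices to show that $k\int_{\rho_j}^{\rho_{j+1}}\vartheta\to0$ along any sequence of such radii. We may pass to subsequences.

Take $x_1=\rho_j$ in Step 2. Then $\tau_l:=k(\rho_{j+l}-\rho_j)\to2\pi l$ for each $l$. Applying (13) to translates of $(2\sin(t/2)/t)^2$ gives $kw_{j+l}\to2\pi\lambda$. In the lower half-plane, put
$$f_k(\zeta)=k^{1-\alpha}F(\rho_j+i+\zeta/k),\qquad P(\zeta)=\sum_{q\ge1}q^{\alpha-1}e^{-iq\zeta}.$$
Lipschitz's summation formula states that
$$P'(\zeta)=-i\,\Gamma(\alpha+1)\sum_{l\in\mathbf Z}\big(i(\zeta-2\pi l)\big)^{-\alpha-1}.\tag{16}$$
This extends $P$ to $\Omega=\{\operatorname{Im}\zeta\le0\}\setminus2\pi\mathbf Z$.

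Let $|\operatorname{Re}\zeta|\le k$ and $-k\le\operatorname{Im}\zeta\le0$. The function $r$ and the spheres with $|\rho_{j+l}-\rho_j|>3$ contribute $O(k^{-\alpha})$ to $f_k'$. By Lemma A.1(a), each remaining sphere contributes at most $Ckw_{j+l}|\zeta-\tau_l|^{-\alpha-1}$ in modulus. For fixed $l$ and $\zeta$, its contribution tends to
$$-2\pi i\,\lambda\,\alpha\,2^{-\alpha}c_0\,\big(i(\zeta-2\pi l)\big)^{-\alpha-1}.$$
The tails of the sum are uniformly small by (12). Hence $f_k'\to c_1P'$ locally uniformly on $\Omega$, with $c_1>0$. The same bounds give $|f_k'|\le C$ on the segment $S=[-k,k]-i$. Thus, for some constants $b_k$,
$$f_k-b_k\to c_1P\ \text{ on }\Omega,\qquad|f_k(\zeta)-b_k|\le C(1+|\zeta|)\ \text{ on }S.$$

We claim that $b_k\to0$. Let $\Psi(\zeta)=\big(\sin(\zeta/(4M))/\zeta\big)^{2M}$, where $M$ is a large integer. This function has exponential type $\frac12$. By (10), $|f_k\Psi|\le k^C|\zeta|^{-2M}$ on the rectangle $|\operatorname{Re}\zeta|\le k$, $-k/2\le\operatorname{Im}\zeta\le-1$, with $C$ independent of $M$. On the three sides other than $S$ we have $|\zeta|\ge k/2$. So Cauchy's theorem gives $\int_Sf_k\Psi\to0$.

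On the other hand, $\int_{\mathbf R-i}P\Psi=0$, since the frequencies of $P$ lie outside the spectrum of $\Psi$. Also $\int_{\mathbf R-i}\Psi=\int_{\mathbf R}\Psi>0$. Dominated convergence now proves the claim.

We have $P(2\pi-t)=\overline{P(t)}$ for $0<t<2\pi$. By (16), $\operatorname{Im}P'>0$ on this interval, so $P(t)$ is real only at $t=\pi$. Hence $\vartheta(\rho_j+t/k)\to\operatorname{Arg}(-P(t))$ for $t\ne\pi$. The limit is odd about $\pi$, so bounded convergence proves (b).

**Step 5: size on the real axis.** Fix $M$ and let
$$Q(z)=\prod_{|\rho_j-x_0|\le M}\tanh^2\frac{\pi(z-\rho_j)}2 .$$
The product has $O(k)$ factors, and $F/Q$ is holomorphic on the rectangle $|x-x_0|\le\sqrt k$, $|y|\le\frac12$. We have $|Q|=1$ on the horizontal sides and $|Q|\ge\frac12$ on the vertical sides. Applying the maximum principle of Step 1 to $F/Q$, and then using (14), gives
$$u(x_0)\le C-\frac{k'}2+\log|Q(x_0)|\le-\frac k2-\frac k{2\pi}\int_{-M}^M2\log\coth\frac{\pi|t|}2\,dt+o(k).$$
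The integral tends to $\pi$ as $M\to\infty$. This proves (c). ∎

### A.5 Shells and intervals

By Proposition A.3, $J$ consists of three consecutive intervals, possibly empty, on which $m\ge3$, $m=1$ and $m=-1$. Call the last two $Z_+$ and $Z_-$, and let $x^*$ be the point that separates $m\ge1$ from $m=-1$. By (8), $\Lambda$ increases to the left of $x^*$ and decreases to the right of it.

**Lemma A.7.** *Let $Z$ be $Z_+$ or $Z_-$. For every $\delta>0$ there is $C_\delta$ such that, for all $x,x'\in\overline Z$,*
$$\Big|\,|\Lambda(x)-\Lambda(x')|-\pi|x-x'|\,\Big|\le\delta|x-x'|+C_\delta+C\sqrt{|\Lambda(x)|+|\Lambda(x')|}.$$

*Proof.* We first show that for each $M$ the interval $\{x\in Z:\Lambda(x)\le M\}$ has length at most $C_M$. Take a unit subinterval at distance at least $3$ from its ends. By Lemma A.4, it contains an interval of length $c_M$ that is free of radii. On the middle third of that interval, $|F(x+i)|\le C_M$. By Lemma A.2, $|\operatorname{Im}F(x+i)|\ge c_M$ on at least half of this third, and there $|\vartheta|\le\pi-c_M$. By (8), the monotone function $\Lambda$ changes by at least $c_M$ across the unit interval. Since $-C\le\Lambda\le M$, the length bound follows.

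Choose $M$ so that the error in Proposition A.6(b) is at most $\delta$ when $k\ge2M$. Cut the segment between $x$ and $x'$ into unit intervals and a remainder. All but $C_M+C\sqrt{|\Lambda(x)|+|\Lambda(x')|}$ of the pieces have an admissible left endpoint with $k\ge2M$. Across each such unit interval, $\Lambda$ changes by $\pi m$ up to an error $\delta$. Across each other piece it changes by at most $2\pi$. ∎

Lemma A.7 and (9) give
$$\Lambda(x)=(\pi+o(1))(bL-x)\qquad\text{for }x\in\overline{Z_-},\ bL-x\to\infty.\tag{17}$$

*Proof of Theorem 3.1 for shells.* Here $|m|=1$ on all of $J=(aL,bL)$. As in (17), $\Lambda(x)=(\pi+o(1))(x-aL)$ on $\overline{Z_+}$ when $x-aL\to\infty$. Continuity at $x^*$ and (9) force $x^*=(a+b)L/2+o(L)$. Therefore $\Lambda(x)=(\pi+o(1))D(x)$ whenever $x\in J$ and $D(x)\to\infty$.

Every such $x$ is admissible, with $k/2\pi=(1+o(1))D(x)$. Since $D(Lt)=d(t)/\epsilon$, Proposition A.6(a) gives part (a) of the theorem. Summing over unit intervals gives part (b), because Lemma A.4 and (9) bound the number of radii within distance $\delta L$ of the boundary by $C\delta^2L^2+O(L)$. ∎

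### A.6 Balls

For a ball it remains to show that $x^*=o(L)$. We use an approximate maximum principle that follows from $\hat\phi>0$.

**Lemma A.8.** *Let $a=0$, and fix $0<b_1<b_2<b$. Then*
$$\int_{\|\mathbf x\|\le b_1L}F\,d\mathbf x\le L^C\max_{[b_1L,\,b_2L]}F+Ce^{-8bL}.$$

*Proof.* Near $X$, the function $\sqrt p$ is a holomorphic function of $\mathbf x\cdot\mathbf x$. Truncate the Chebyshev expansion of that function on $[0,b^2]$ at degree $q=\lceil L^{3/2}\rceil$. This gives a real polynomial $\tilde r$ with $|\tilde r-r|\le e^{-cL^{3/2}}$ on the part of the tube over $LX$, and with $|\tilde r(\mathbf z)|\le(C+C\epsilon\|\mathbf z\|)^{2q}$ everywhere.

Let $b_0=(b_1+b_2)/2$. Let $\chi$ be the convolution of the standard Gaussian with the indicator of $\{\|\mathbf x\|\le b_0L\}$. It is entire, and on the tube it differs from that indicator by at most $Ce^{-c(\|\mathbf x\|-b_0L)^2}$. Put
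$$G=\chi\,(U-\tilde r),\qquad V=U-G=(1-\chi)U+\chi\tilde r .$$
Then $G=\chi F+O(e^{-cL^{3/2}})$ on $LX$. On the part of the tube with $\|\mathbf x\|\ge b_2L$, both $|\chi|$ and $|\chi\tilde r|$ are at most $e^{-c\|\mathbf x\|^2}$.

Take $k=40bL$, and let $\beta\ge0$ be radial and equal to $1$ on the ball of radius $\frac12$. The function $V$ satisfies both hypotheses of Lemma A.5 at every $\mathbf x_1$ with $\|\mathbf x_1\|\le b_1L$. So $T_kV\ge c$ on that ball, and $|T_kV|\le L^C$ everywhere. The symbol of $T_k$ is nonnegative, so $\int G\,T_kG\ge0$. Hence
$$\int G\,T_kU\ge\int G\,T_kV\ge c\int_{\|\mathbf x\|\le b_1L}F-L^C\max_{[b_1L,\,b_2L]}F-e^{-cL^{3/2}}.$$

The left side equals $\int G_k\,d\nu$, where $\hat G_k=\beta(\cdot/k)\hat G$. Shifting the contour gives $|\hat G(\boldsymbol\xi)|\le CL^ne^{-\|\boldsymbol\xi\|/2}$, so $\|G_k-G\|_\infty\le L^Ce^{-k/4}$. The total mass of $\nu$ is $O(L^n)$, and $F=0$ on its support. The left side is therefore at most $e^{-k/5}=e^{-8bL}$. ∎

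*Proof of Theorem 3.1 for balls.* Suppose that $x^*/L\to t^*>0$ along a sequence $\epsilon\to0$. By (9) and (17), $\Lambda(x^*)=\pi(b-t^*)L+o(L)$. Where $m\ge3$ we have $\Lambda'\ge2\pi$, and on $Z_+$ Lemma A.7 applies. Thus
$$\Lambda(x)\le\pi(b-t^*)L-\pi(x^*-x)+o(L)\qquad(x\in J,\ x\le x^*).\tag{18}$$
Since $\Lambda\ge-C$, this implies $t^*\le b/2$.

Fix $t^*<b_1<b_2<\frac32t^*$. Every point of $[b_1L,b_2L]$ is admissible. By (17), Proposition A.6(c) and Lemma A.8,
$$\int_{\|\mathbf x\|\le b_1L}F\,d\mathbf x\le e^{-E},\qquad E=2\pi(b-b_2)L-o(L).$$

The function $\bar u(z)=\int_0^1u(z+t)\,dt$ is subharmonic. By Jensen's inequality, it is at most $C-E$ on $[1,b_1L-1]$. Let $x_1=t^*L/2$, and consider the rectangle $|x-x_1|\le x_1/2$, $0\le y\le1-1/L$. On its boundary,
$$\bar u(z)+E(1-y)-\operatorname{Re}(z-x_1)^2\le C\log L.$$
The same bound therefore holds inside. Integrating along $x=x_1$ and using (7) gives
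$$\int_{x_1}^{x_1+1}\Lambda\,dx\ge\frac E2-C\log L=\pi(b-b_2)L-o(L).$$
By (18), the left side is at most $\pi(b-\frac32t^*)L+o(L)$. This is a contradiction, so $x^*=o(L)$.

Now (17) and Proposition A.6(a) give part (a), as for shells. They also give the convergence in part (b) on $[\delta,b]$ for every $\delta>0$.

It remains to count the radii near the center. By Lemma A.4 and (9), the interval $[R_1+2,\delta L]$ contains at most $C\delta L^2$ of them. By (7) and (9), $|F|\ge e^{-CL}$ at some point of $R_1+i[0,\frac12]$, while $|F|\le C$ on the fixed rectangle $[-1,R_1+3]\times[-\frac34,\frac34]$. Map this rectangle conformally onto a disc. Jensen's formula then shows that $[0,R_1+2]$ contains $O(L)$ zeros of $F$. Letting $\delta\to0$ completes the proof. ∎

### A.7 The lower bound and the exact count

*Proof of Corollary 3.2.* Finitely many spheres form a Lebesgue-null set, which gives the first claim. For the second, note that
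$$W_1(\mu,\mu^*)\ge\int\operatorname{dist}(\mathbf x,\operatorname{supp}\mu_\epsilon^*)\,d\mu^*(\mathbf x).$$
Suppose $[t,t+\epsilon]$ contains $q$ radii. They cut it into at most $q+1$ pieces, and on a piece of length $\ell$ the distance to the radii has integral at least $\ell^2/4$. The integral over $[t,t+\epsilon]$ is therefore at least $\epsilon^2/(4(q+1))$.

By Theorem 3.1(a), this bound equals $(1+o(1))\epsilon^3/(4d(t))$, uniformly for $\epsilon\log\frac1\epsilon\le d(t)\le1/\log\frac1\epsilon$. In this range, the radial density of $\mu^*$ tends to the integral of $p$ over the nearby boundary component. Summing over consecutive intervals and over the boundary components gives the claim. ∎

*Proof of Proposition 3.3.* Rescale to $[-L,L]$ and normalize $\nu$ so that (1) holds with $r=1$. The function $U-1$ is analytic and tends to $-1$ at infinity, so the support is finite for every $\epsilon$. Write
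$$U(z)=\sum_{j=1}^K\frac{w_j}{(z-\rho_j)^2+1},\qquad w=\sum_jw_j .$$
Since $\int U\,d\nu=w$, we have $\mathcal E_\epsilon(\mu_\epsilon^*)=2/(\pi\epsilon w)$.

The function $U$ is strictly increasing to the left of $\rho_1$, and $U(-L)\ge1=U(\rho_1)$. Hence $\rho_1=-L$, and likewise $\rho_K=L$. By uniqueness, $\nu$ is even. Counting the zeros of the numerator of $1-U$ gives
$$1-U(z)=\frac{(z^2-L^2)(z^2+\gamma)\prod_{1<j<K}(z-\rho_j)^2}{\prod_j\big((z-\rho_j)^2+1\big)}$$
for some real $\gamma$. We have $\gamma\ge0$ because $U\ge1$ on $[-L,L]$. Comparing the coefficients of $z^{-2}$ at infinity gives
$$K=L^2+w+\gamma .$$

It remains to show that $\gamma\le1$. For real $x$, the atoms on either side of $x$ contribute no more to $U(x)$ than they do at the nearest atom on that side, where $U=1$. Thus $U\le2$ on $\mathbf R$. Let $P_y$ be the Poisson kernel of the half-plane, so that $U=\pi P_1*\nu$. For $y>1$, partial fractions give
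$$U(iy)=\frac\pi2\big((P_{y+1}-P_{y-1})*\nu\big)(0)<\frac12(P_y*U)(0)\le1 .$$
If $\gamma>1$, the factorization would give $U(i\sqrt\gamma)=1$, a contradiction. ∎
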